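\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\U}{\mathcal U_{\rm ad}}
\newcommand{\cH}{\mathcal H}
\newcommand{\Pp}{\Pi^{\perp}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[Critical dimensions and superconvergence]{Critical dimensions and superconvergence for Galerkin approximations in the optimal control of a harvested population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Eigenfunction Galerkin approximations are analyzed for the optimal control of a Kolmogorov-Petrovsky-Piskunov equation with harvesting, a problem posed by Chekroun and Liu. The range of space dimensions $d$ in which the scheme converges for all bounded coefficients is determined. It is $d\le5$ for bounded initial data and $d\le9$ for regular ones. In every higher dimension there are data for which infinitely many Galerkin systems blow up, whatever the control. For $d\le9$, the optimal controls obtained from $N$ modes converge uniformly at the rate $N^{-5/d}$, provided that the cost grows quadratically at the optimum, the habitat and control patches have finite perimeter, and the other data are regular. A one-dimensional example attains the rate $N^{-5}$ exactly, while the earlier estimate gives $N^{-5/4}$ for it.
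\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A population harvested beyond its sustainable yield collapses unless individuals are brought in from elsewhere. In a heterogeneous habitat this collapse is described by the \textbf{Kolmogorov-Petrovsky-Piskunov harvesting (KPPH)} model, a diffusive logistic equation with a harvest that switches off at low density \cite{RC07}. Chekroun and Liu \cite{CL20} formulated the rescue of such a population as an optimal control problem, in which individuals are released on finitely many patches at bounded rates. They solved it by projecting the equation onto its first $N$ eigenmodes.

Their main result, \cite[Theorem 3.1]{CL20}, builds on the framework of \cite{CKL17}. It asserts that, in any dimension, the Galerkin states converge uniformly with respect to the control. It also bounds the error in the optimal control by the \emph{square root} of the norm of the neglected modes of the state. No rate is given. Rates are known for finite element discretizations of semilinear parabolic control problems in low dimension, under second-order conditions; see e.g.\ \cite{NV12,CMR19}. They are of order at most two in the mesh size, that is, $N^{-2/d}$ with $N$ spatial unknowns. For uncontrolled dissipative equations it is also known that the low modes of a Galerkin solution are more accurate than the solution as a whole \cite{GNT98}.

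In this article we address two questions: when does the scheme converge, and how fast? The first is delicate because the projection destroys the maximum principle, and the logistic term is dissipative only for nonnegative densities. We prove convergence for $d\le5$ when the initial datum is bounded, and for $d\le9$ when it is regular (Theorem \ref{T1}). Neither range can be enlarged. On every smooth domain of higher dimension there are data of the corresponding class for which infinitely many Galerkin systems blow up (Theorem \ref{T2}). Thus \cite[Theorem 3.1]{CL20} needs a restriction on $d$.

For the second question we use the quadratic growth condition on which \cite{CKL17,CL20} also rely. We verify it in a natural rescue regime and show that it cannot be dropped in general (Sec.~\ref{Sgrowth}). If the harvest function has a Lipschitz derivative, the controls then converge at the rate $N^{-2/d}$ for regular initial data and $d\le9$. If moreover the patches have finite perimeter and the other data are regular, the rate improves to $N^{-5/d}$, although the growth rate and the controls are discontinuous in space. Sec.~\ref{S1d} shows that this rate is attained for $d=1$, in an example where it is the fourth power of the earlier bound. To our knowledge, neither the critical dimensions nor this rate were known.

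The proofs combine several existing tools. The bounds on eigenprojections in Appendix \ref{AppA} use the spectral cluster estimate of Smith and Sogge \cite{SS07} and a localization argument from the theory of Riesz means \cite{Fef73,Sog87}. Appendix \ref{AppB} uses time weights in the manner of Kato \cite{Kat84}, duality of Aubin-Nitsche type, and a perturbation argument found in \cite[Proposition 4.32]{BS00}. The blow-up proof in Appendix \ref{AppC} adapts the test function methods of Kaplan \cite{Kap63} and Fujita \cite{Fuj66} to the Galerkin space.

\section{Optimal rescue of a harvested population}

\subsection{The controlled KPPH model}
Let $\Omega\subset\mathbb R^d$ be a smooth bounded connected domain. We take the start of the rescue operation as the origin of time and consider
\begin{equation}\label{pde}
\partial_ty=D\Delta y+\mu(x)y-\nu(x)y^2-\delta\rho(y)+u\ \text{ in }(0,T)\times\Omega,\qquad \partial_{\boldsymbol n}y=0,\qquad y(0)=y_0 .
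\end{equation}
Here $D>0$, $\delta\ge0$, and $\mu,\nu,y_0\in L^\infty(\Omega)$, with $\inf\nu>0$ and $y_0\ge0$. The harvest function $\rho\in C^1(\mathbb R)$ is nondecreasing. It vanishes on $(-\infty,0]$ and equals $1$ on $[\epsilon,\infty)$, where $\epsilon>0$.

Let $\Lambda_1,\dots,\Lambda_K\subset\Omega$ be disjoint sets of positive measure and let $\varphi_j=|\Lambda_j|^{-1/2}\chi_{\Lambda_j}$. The set $\U$ consists of the controls $u=\sum_j\Gamma_j(t)\varphi_j$ with $\Gamma_j$ measurable and $0\le\Gamma_j\le C_j$. By comparison, the states $y=y(\cdot\,;u)$ are nonnegative, nondecreasing in $u$, and uniformly bounded.

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\la\cdot,\cdot\ra$ for the inner product of $L^2(\Omega)$, and $\|\cdot\|$ for the norm of $L^2((0,T)\times\Omega)$. Given $\kappa>0$ and a target $p\in L^\infty(\Omega)$, the problem is to minimize over $\U$ the cost
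\[
J(u)=\tfrac12\|y-p\|^2+\tfrac\kappa2\|u\|^2 .
\]
In the application of \cite{CL20}, $\mu$ is a multiple of the indicator function of $\bigcup_j\Lambda_j$, and $p$ is a steady state for a lower harvesting intensity. The datum $y_0$ is a state reached without control from the unharvested steady state.

\subsection{Galerkin approximations and the result of \cite{CL20}}
Let $c_0=1+\|\mu\|_\infty$, and let $A=-D\Delta-\mu+c_0$ with Neumann conditions. Its eigenvalues are $1\le\lambda_1\le\lambda_2\le\cdots$. Let $\cH_N$ be the span of the first $N$ elements of an orthonormal eigenbasis, and $\Pi_N$ the orthogonal projector onto it. We set
\[
\Pi_N^\perp=\mathrm{Id}-\Pi_N,\qquad \omega_N=\lambda_{N+1}^{1/2}.
\]
By Weyl's law, $\omega_N\asymp N^{1/d}$. We often write $\Pi,\Pp,\omega$ without the index.

Put $f(s)=c_0s-\nu(x)s^2-\delta\rho(s)$. Equation \eqref{pde} and its Galerkin approximation read
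\begin{equation}\label{gal}
\begin{aligned}
y'+Ay&=F,& F&=f(y)+u,& y(0)&=y_0,\\
y_N'+Ay_N&=\Pi F_N,& F_N&=f(y_N)+u,& y_N(0)&=\Pi y_0 .
\end{aligned}
\end{equation}
The shift $c_0$ does not affect $y_N$, so this is the scheme of \cite{CL20}. The reduced cost is $J_N(u)=\frac12\|y_N-\Pi p\|^2+\frac\kappa2\|u\|^2$. The symbols $u^*$ and $u_N^*$ denote any global minimizers of $J$ and $J_N$ over $\U$. The costates solve
\begin{equation}\label{adj}
\begin{aligned}
-z'+Az&=G,& G&=f'(y)z+y-p,& z(T)&=0,\\
-z_N'+Az_N&=\Pi G_N,& G_N&=f'(y_N)z_N+y_N-p,& z_N(T)&=0 .
\end{aligned}
\end{equation}
The derivatives of $J$ and $J_N$ in a direction $v$ are $\int_0^T\la z+\kappa u,v\ra$ and $\int_0^T\la z_N+\kappa u,v\ra$. Hence optimal controls and their costates satisfy
\begin{equation}\label{proj}
\Gamma_j^*=\mathrm{Proj}_{[0,C_j]}\big(-\kappa^{-1}\la z,\varphi_j\ra\big),\qquad
\Gamma_{N,j}^*=\mathrm{Proj}_{[0,C_j]}\big(-\kappa^{-1}\la z_N,\varphi_j\ra\big).
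\end{equation}
When both systems are driven by the same control, we write
\[
\xi=y-y_N,\qquad \zeta=z-z_N .
\]

For $y_0>0$ and any $d$, \cite[Theorem 3.1]{CL20} asserts that $\sup_{u,t}\|\xi(t)\|_2\to0$ and that
\begin{equation}\label{old}
\|u_N^*-u^*\|^2\le C\big(\|\Pp y(\cdot\,;u^*)\|+\|\Pp y(\cdot\,;u_N^*)\|\big).
\end{equation}
Its proof treats $y\mapsto\nu y^2$ as a locally Lipschitz map of $L^2(\Omega)$ into itself, and infers positivity of Galerkin solutions from convergence in $L^2$. Neither step is valid, and we do not use that theorem.

\subsection{The growth condition}\label{Sgrowth}
The derivation of \eqref{old} also uses the inequality
\begin{equation}\label{G}\tag{G}
\sigma\|u_N^*-u^*\|^2\le J(u_N^*)-J(u^*),\qquad \sigma>0\text{ independent of }N .
\end{equation}
It holds when $J$ grows quadratically on a neighborhood of $u^*$ that contains $u_N^*$. This is a hypothesis of \cite[Theorem A.1]{CL20}, though it is not repeated in \cite[Theorem 3.1]{CL20}. A standard convexity argument gives it when the population stays between the harvesting threshold and the target.

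\begin{prop}\label{Pconv}
If $y(\cdot\,;0)\ge\epsilon$ and $y(\cdot\,;\sum_jC_j\varphi_j)\le p$ on $(0,T)\times\Omega$, then $u^*$ is unique and \eqref{G} holds with $\sigma=\kappa/2$.
\end{prop}

\begin{proof}
All admissible states lie between $\epsilon$ and $p$, where $f$ is concave. A convex combination of states is therefore a subsolution for the same combination of controls. So $p-y$ is nonnegative and pointwise convex in $u$. Hence $J-\frac\kappa2\|\cdot\|^2$ is convex, and $J(u)-J(u^*)\ge\frac\kappa2\|u-u^*\|^2$ on $\U$.
\end{proof}

\begin{rem}
Some such condition is needed, because rescue and abandonment can be equally good, as in \cite{Ski78}. Take $K=1$, $\Lambda_1=\Omega$, $|\Omega|=T=\nu=1$, $\mu=4$, $\delta=5$, $p=3$, $C_1=6$ and $y_0=\epsilon$. All states are constant in space, so the scheme is exact and $\Pp y=0$.

Let $M(u)=\max_ty$. On $E=\{t:y>\epsilon\}$ we have $y'\le u-1$. This gives $|E|\le\int_Eu$, hence $|E|\le\|u\|^2$. It also gives $4(M-\epsilon)\le\|u\|^2$. Therefore
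\[
J(u)-9/2\ge(\kappa/2-3M)\|u\|^2-3\epsilon,\qquad\text{while } J(0)\le9/2 .
\]
Let $\kappa_0=1/100$ and $M_0=\kappa_0/12$. For small $\epsilon$, these inequalities show that no optimal control has $M=M_0$, for any $\kappa\ge\kappa_0$.

For large $\kappa$, optimal controls have $M<M_0$, since $\|u^*\|^2\le9/\kappa$. For $\kappa=\kappa_0$ they have $M>M_0$, since the admissible state $y=\epsilon+t$ costs at most $19/6+18\kappa_0<(3-M_0)^2/2$. By weak compactness, each of the two types occurs on a closed set of values of $\kappa$. These sets cover $[\kappa_0,\infty)$, so they meet. For such a $\kappa$ one can choose $u_N^*\ne u^*$ independent of $N$, and \eqref{old} fails.
\end{rem}

\section{Accuracy of the Galerkin optimal controls}

\subsection{Convergence results, error estimates and superconvergence}
We consider two classes of data:
\begin{itemize}
\item[\textbf{(I)}] $d\le5$, with no further condition;
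\item[\textbf{(II)}] $d\le9$, $y_0\in D(A)$ and $Ay_0\in L^4(\Omega)$.
\end{itemize}
For the highest rate we use the spaces
\[
Y=(L^2,H^1)_{1/2,\infty}=B^{1/2}_{2,\infty}(\Omega),\qquad X=\{v\in D(A)\cap W^{1,\infty}(\Omega):Av\in Y\}.
\]
The space $Y$ contains $BV\cap L^\infty$, and so the indicator functions of sets of finite perimeter. The regularity assumption is:
\begin{itemize}
\item[\textbf{(R)}] $\mu,\varphi_1,\dots,\varphi_K\in Y$ and $\nu,y_0,p\in X$. Moreover $\rho'$ is Lipschitz, and $\rho$ is $C^5$ near the closure of the set of values taken by admissible states.
\end{itemize}

\begin{thm}\label{T1}
Assume {\rm(I)} or {\rm(II)}. There exist $N_0$ and $C$, depending only on the data, such that the following holds for $N\ge N_0$.

\textbf{Convergence results.} For every $u\in\U$, the solution $y_N$ exists on $[0,T]$, and
\begin{equation}\label{quasi}
\|y-y_N\|_{L^q(0,T;L^2)}\le C\|\Pi_N^\perp y\|_{L^q(0,T;L^2)},\qquad q=2,\infty .
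\end{equation}
In particular, $\sup_{u,t}\|y-y_N\|_2\le C(\|\Pi_N^\perp y_0\|_2+\omega_N^{-2})$. Both problems have optimal controls, and the $L^2$ distance from $u_N^*$ to the set of minimizers of $J$ tends to zero.

\textbf{Error estimates.} Assume also that $\rho'$ is Lipschitz, and let $\varepsilon_N=\omega_N^{-1}\|\Pi_N^\perp y_0\|_2+\omega_N^{-2}$. Then
\begin{equation}\label{uncond}
0\le J(u_N^*)-J(u^*)\le C\varepsilon_N\|u_N^*-u^*\| .
\end{equation}
If \eqref{G} holds, then
\begin{equation}\label{rate}
\|u_N^*-u^*\|\le C\sigma^{-1}\varepsilon_N,\qquad J(u_N^*)-J(u^*)\le C\sigma^{-1}\varepsilon_N^2 .
\end{equation}
In case {\rm(II)} we have $\varepsilon_N\le C\omega_N^{-2}$, and \eqref{G} also gives
\begin{equation}\label{sup}
\|u_N^*-u^*\|_{L^\infty((0,T)\times\Omega)}\le C(1+\sigma^{-1})\varepsilon_N .
\end{equation}

\textbf{Superconvergence.} Assume {\rm(II)} and {\rm(R)}. Then $\sup_{u,t}\|y-y_N\|_2\le C\omega_N^{-5/2}$. Estimate \eqref{uncond}, and under \eqref{G} also \eqref{rate} and \eqref{sup}, hold with
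\[
\varepsilon_N=\omega_N^{-5}\asymp N^{-5/d}.
\]
\end{thm}

The proof is given in Appendix \ref{AppB}. Note that $J-J_N$ differs from the constant $\frac T2\|\Pp p\|_2^2$ by at most $C\|y-y_N\|$. So \eqref{quasi} and \eqref{G} also establish \eqref{old} in cases (I) and (II), with $\rho$ merely $C^1$.

\begin{rem}
In the application of \cite{CL20}, $Ay_0$ is bounded, because the time derivative of the uncontrolled state solves a linear equation with bounded coefficients and data. Suppose also that $\nu$ is constant and the patches have finite perimeter. Then bounded steady states belong to $X$ by elliptic regularity, and $y_0\in X$ by Step 4 of Appendix \ref{AppB}. Only the condition on $\rho$ in (R) remains.

The $C^5$ regularity is used only for controls on the segment $[u^*,u_N^*]$. Under \eqref{G}, their states converge uniformly to $y(\cdot\,;u^*)$. It therefore suffices that $\rho'$ be Lipschitz and $\rho$ be $C^5$ near the range of the optimal state. For the piecewise sinusoidal $\rho$ of \cite{CL20}, this holds whenever $\min y(\cdot\,;u^*)>\epsilon$.
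\end{rem}

\subsection{Blow-up above the critical dimensions}
The bounds on $d$ in (I) and (II) are optimal, as we prove in Appendix \ref{AppC}. Let $\mathcal C_+$ be the open set of strictly positive functions in $C(\overline\Omega)$.

\begin{thm}\label{T2}
Let $\Omega\subset\mathbb R^d$ be any smooth bounded connected domain. Let $\mu$ be constant, $K=1$ and $\Lambda_1=\Omega$. There is a residual set $\mathcal R\subset\mathcal C_+$ with the following property. Suppose that either
\begin{itemize}
\item[(a)] $d\ge6$, $\nu$ is constant and $y_0\in\mathcal R$, or
\item[(b)] $d\ge10$, $y_0\equiv1$ and $\nu\in\mathcal R$.
\end{itemize}
Then for each $T>0$ there are infinitely many $N$ such that, for every $u\in\U$, the solution $y_N$ blows up before time $T$.
\end{thm}

\begin{rem}
The obstruction disappears if the scheme is modified. Replace $s^2$ in $f$ by a smooth compactly supported function that equals $s^2$ near the range of the admissible states. Then $|F-F_N|\le C|\xi|$ and, if $\rho'$ is Lipschitz, $|G-G_N|\le C(|\xi|+|\zeta|)$. Every term estimated in Appendix \ref{AppB} through an $L^4$ norm is then absent. So Theorem \ref{T1} holds for the modified scheme with the bounds on $d$ deleted.
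\end{rem}

\section{Exact order of convergence in a one-dimensional environment}\label{S1d}

Let $\Omega=(0,\pi)$, $\Lambda_1=(0,\pi/2)$ and $\Lambda_2=(\pi/2,\pi)$. Let $\rho'$ be Lipschitz, $\epsilon\le1$, and
\[
D=\nu=1,\quad\mu=4,\quad\delta=5,\quad p=3,\quad y_0=2+\tfrac12\cos x,\quad C_1=C_2=2,\quad\kappa=T .
\]
The intensity $\delta$ exceeds the sustainable yield $4$, and $p$ is the largest steady state for the intensity $3$.

\begin{thm}\label{T3}
For every sufficiently small $T$, these data satisfy {\rm(II)}, {\rm(R)} and \eqref{G}, and as $N\to\infty$,
\[
\|\Pi_N^\perp y(\cdot\,;u^*)\|\asymp N^{-5/2},\qquad \|u_N^*-u^*\|\asymp N^{-5},\qquad J(u_N^*)-J(u^*)\asymp N^{-10}.
\]
\end{thm}

By the first relation, \eqref{old} yields only $\|u_N^*-u^*\|=O(N^{-5/4})$ here.

\begin{proof}
For $T\le T_0$ with $T_0$ small, all admissible states take values in $[5/4,11/4]$. So (II), (R) and Proposition \ref{Pconv} apply, and Theorem \ref{T1} gives the upper bounds. We prove the lower bounds, using the properties of $X$ from Step 4 of Appendix \ref{AppB}. In Steps 1--3 the constants do not depend on $T$, and $N$ is large depending on $T$. The state estimates are uniform in $T$ because controls can be extended by zero to $[0,T_0]$.

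\textbf{Step 1: Estimates in a weak norm.} Since $d=1$, we may norm the algebra $X$ by $\|v\|_X=\sup_{M\ge0}\omega_M^{5/2}\|\Pi_M^\perp v\|_2$. Then $\Pi$ and $e^{-tA}$ are contractions on $X$.

The state $y$ is bounded in $X$ and $\|\xi\|_2\le C\omega^{-5/2}$. Hence $y_N\in\cH_N$ is bounded in $X$ as well. It follows that $\|\xi\|_\infty\to0$, so $y_N>\epsilon$. Gronwall's lemma gives $\|z\|_X+\|z_N\|_X\le CT$, and then $\|\Pp z\|_2\le C\omega^{-9/2}$.

Let $\|v\|_*=\sup\{\la v,g\ra:\|g\|_X\le1\}$. Then $\|av\|_*\le C\|a\|_X\|v\|_*$. Also $\|\Pp y\|_*\le C\omega^{-5}$ and $\|\Pp z\|_*\le C\omega^{-7}$. We have
\[
F-F_N=(c_0-y-y_N)\xi,\qquad G-G_N=\xi-2z\xi+(c_0-2y_N)\zeta .
\]
Apply Gronwall's lemma to the Duhamel formulas for $\Pi\xi$ and $\Pi\zeta$ in turn. This gives
\begin{equation}\label{weak}
\|\Pi\xi\|_*\le CT\omega^{-5},\qquad\|\zeta\|_*\le CT^2\omega^{-5}.
\end{equation}

\textbf{Step 2: The total population.} Let a bar denote integration over $\Omega$. By \eqref{gal}, \eqref{adj} and \eqref{weak},
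\begin{align*}
\bar\xi\,'&=\la4-y-y_N,\xi\ra=-\|\Pp y\|_2^2+O(T\omega^{-5}),\\
-\bar\zeta\,'&=\bar\xi-2\la z,\xi\ra+\la4-2y_N,\zeta\ra=\bar\xi+O(T^2\omega^{-5}).
\end{align*}
Since $\bar\xi(0)=\bar\zeta(T)=0$,
\begin{equation}\label{mean}
\bar\zeta(t)=-\int_t^T\!\!\int_0^s\|\Pp y(r)\|_2^2\dd r\dd s+O(T^3\omega^{-5}).
\end{equation}

\textbf{Step 3: The neglected modes.} Take $u=u^*$. Since $y'$ is bounded in $L^2$, we have $z(t)=(T-t)(y_0-p+O(T))$ in $L^2$. By \eqref{proj},
\[
\Gamma_j^*(t)=(1-t/T)(\gamma_j+O(T)),\qquad \gamma_1=\frac{\pi-1}{\sqrt{2\pi}},\quad\gamma_2=\frac{\pi+1}{\sqrt{2\pi}}<2 .
\]
So on $[0,T/2]$ the constraints are inactive and $\Gamma_2^*-\Gamma_1^*\ge c>0$.

Now $\Pp y_0=0$ and $\Pp u^*=(\Gamma_2^*-\Gamma_1^*)\Pp\varphi_2$. The term $f(y)$ is bounded in $X$, so it contributes $O(\omega^{-9/2})$ to $\Pp y$. For odd $k$, the mode $\cos kx$ has eigenvalue $k^2+1$ and $|\la\varphi_2,\cos kx\ra|=\sqrt{2/\pi}\,/k$. Hence, for $t\in[T/4,T/2]$,
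\[
\|\Pp y(t)\|_2\ge c\Big(\sum_{k\ge N,\ k\text{ odd}}k^{-6}\Big)^{1/2}-C\omega^{-9/2}\ge cN^{-5/2}.
\]
This is the first lower bound. By \eqref{mean} it also gives $|\bar\zeta|\ge(cT^2-CT^3)\omega^{-5}$ on $[0,T/2]$.

\textbf{Step 4: Conclusion.} Fix $T$ so small that $cT^2>CT^3$. By \eqref{sup}, the constraints are inactive on $[0,T/2]$ for $u_N^*$ too. Since $y_N$ and $z_N$ are uniformly bounded, the map $u\mapsto z_N$ is Lipschitz from $L^2$ to $C([0,T];L^2)$, uniformly in $N$. Subtract the two formulas in \eqref{proj} and sum over $j$. As $\varphi_1+\varphi_2$ is constant, we obtain
\[
\|\bar\zeta\|_{L^2(0,T/2)}\le C\|u_N^*-u^*\|.
\]
This is the second lower bound, and \eqref{G} gives the third.
\end{proof}

\appendix

\section{Eigenprojections in Lebesgue spaces: General estimates}\label{AppA}

We write $\|\cdot\|_{q\to r}$ for operator norms from $L^q$ to $L^r$. We use the following known facts.
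\begin{itemize}
\item[\textbf{(F1)}] The semigroup $e^{-tA}$ has a Gaussian kernel bound and contracts every $L^q$. For $q\le r$ it satisfies $\|e^{-tA}\|_{q\to r}\le Ct^{-\frac d2(\frac1q-\frac1r)}$; see \cite{Ouh05}. For bounded $t$ it is uniformly bounded on $W^{1,\infty}$, and it maps $L^\infty$ to $W^{1,\infty}$ with norm at most $Ct^{-1/2}$. These last two bounds are standard for the Neumann Laplacian, and Duhamel's formula adds the potential.
\item[\textbf{(F2)}] If $m\in C_c^\infty(\mathbb R)$ and $1<q<\infty$, then $\sup_{R\ge1}\|m(A/R)\|_{q\to q}<\infty$. This is a special case of the spectral multiplier theorem under Gaussian bounds \cite{DOS02}.
\item[\textbf{(F3)}] If $m$ is an even Schwartz function with $\operatorname{supp}\widehat m\subset[-a,a]$, then $m(\sqrt A)$ enlarges supports by at most $a\sqrt D$. This is finite propagation speed for the wave equation.
\item[\textbf{(F4)}] Let $d\ge4$, $\alpha=(d-2)/4$, and $A_0=-D\Delta$ with Neumann conditions. Then $\|\chi_{[k,k+1]}(\sqrt{A_0})\|_{2\to4}\le C(1+k)^\alpha$ for $k\ge0$. This is the case $q=4$ of the higher-dimensional estimate in the last section of \cite{SS07}.
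\end{itemize}
Writing $\Pi=e^{-A/\omega^2}e^{A/\omega^2}\Pi$, we get from (F1) and (F2) that
\begin{gather}
\|e^{-tA}\Pi\|_{2\to4}=\|e^{-tA}\Pi\|_{4/3\to2}\le C(t+\omega^{-2})^{-d/8}\qquad(t\ge0),\label{smooth}\\
\|Av\|_4\le C\omega^2\|v\|_4,\qquad\|v\|_\infty+\omega^{-1}\|\nabla v\|_\infty\le C\omega^{d/4}\|v\|_4\qquad(v\in\cH_N).\label{bern}
\end{gather}

\begin{lem}\label{Lproj}
If $d\ge4$, then $\|\Pi\|_{4\to4}\le C\omega^{(d-2)/4}$. In every dimension,
\begin{equation}\label{decay}
\|e^{-tA}\Pp v\|_4\le Ce^{-c\omega^2t}\|\Pp v\|_4 .
\end{equation}
\end{lem}

\begin{proof}
We first transfer (F4) to $A$. Let $v=\chi_{[k,k+1]}(\sqrt A)v$, with $k\ge1$ and $\|v\|_2=1$. Put $g=e^{A/k^2}v$ and $g_j=\chi_{[j,j+1)}(\sqrt{A_0})g$. Then $\|g\|_2\le C$ and $\|(A_0-k^2)g\|_2\le Ck$, so
\[
\sum_j(1+|j-k|)^2\|g_j\|_2^2\le C .
\]
By (F4) and the Cauchy-Schwarz inequality, $\|\sum_{j\le2k}g_j\|_4\le Ck^\alpha$. Also $\|\sum_{j>2k}g_j\|_2\le C/k$. Applying $e^{-A/k^2}$ and (F1) gives $\|v\|_4\le Ck^\alpha+Ck^{d/4-1}\le Ck^\alpha$.

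Now let $1\le R\le2\omega$. Let $S$ be diagonal in the eigenbasis, with $i$-th entry bounded by $C_L(1+|\sqrt{\lambda_i}-\omega|/R)^{-L}$ for every $L$. Summing over unit clusters with the Cauchy-Schwarz inequality gives
\begin{equation}\label{band}
\|S\|_{2\to4}\le C\omega^\alpha R^{1/2}.
\end{equation}

Fix an even Schwartz function $\beta$ with $\int\beta=1$ and $\operatorname{supp}\widehat\beta\subset[-1,1]$. Set $m_R=\chi_{[-\omega,\omega]}*R^{-1}\beta(\cdot/R)$. Choose $l$ with $\omega<2^l\le2\omega$, and write
\[
\Pi=\big(\Pi-m_1(\sqrt A)\big)+\sum_{i=0}^{l-1}(m_{2^i}-m_{2^{i+1}})(\sqrt A)+m_{2^l}(\sqrt A).
\]
These terms satisfy \eqref{band} with $R=1$, $2^i$ and $2^l$ respectively. The first is thus $O(\omega^\alpha)$ on $L^4\subset L^2$. Each other term $S$ enlarges supports by at most $C/R$, by (F3). Cutting $\Omega$ along a grid of cubes $Q$ of side $1/R$, we get
\[
\|Sv\|_4^4\le C\sum_Q\|S(\chi_Qv)\|_4^4\le CR^{-d}\|S\|_{2\to4}^4\|v\|_4^4 .
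\]
So $\|S\|_{4\to4}\le C\omega^\alpha R^{1/2-d/4}$, which is summable over dyadic $R$.

For \eqref{decay}, take $m\in C_c^\infty((-1,1))$ equal to $1$ on $[0,1/2]$. The operator $e^{-tA}(\mathrm{Id}-m(A/\omega^2))$ agrees with $e^{-tA}$ on the range of $\Pp$. Its norm is $O(e^{-\omega^2t/2})$ on $L^2$ and $O(1)$ on $L^8$. Interpolation gives the claim.
\end{proof}

The next lemma is a form of the classical growth of Lebesgue constants for spherical sums.

\begin{lem}\label{Lres}
Let $\mu$ be constant, $d\ge2$, $x_0\in\Omega$ and $0<\theta<1/2$. For all $g$ in a residual subset of $C(\overline\Omega)$, the inequality $|\Pi_Ng(x_0)|\ge\omega_N^{(d-1)/2-\theta}$ holds for infinitely many $N$.
\end{lem}

\begin{proof}
Suppose not. By the Banach-Steinhaus theorem, the functionals $g\mapsto\Pi_Ng(x_0)$ have norm $O(\omega_N^{(d-1)/2-\theta})$. Let $P=\sqrt{-\Delta}$ with Neumann conditions. By Weyl's law, $g\mapsto\chi_{[0,r]}(P)g(x_0)$ has norm at most $C(1+r)^{(d-1)/2-\theta}$.

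Take a real even Schwartz function $\beta\ne0$ with $\widehat\beta$ supported in $[-a,a]$, where $a<\operatorname{dist}(x_0,\partial\Omega)$. For large $R$ put $m(r)=\beta(r-R)+\beta(r+R)$. Let $k(x-x_0)$ be the kernel of $m(P)$ at $x_0$. Since $m(P)=-\int_0^\infty m'(r)\chi_{[0,r]}(P)\dd r$, we have $\|k\|_1\le CR^{(d-1)/2-\theta}$.

By finite propagation speed, $k$ is the inverse Fourier transform of $m(|\cdot|)$ on $\mathbb R^d$. Plancherel's theorem and the decay of the Fourier transform of the sphere give
\[
\|k\|_2^2\ge cR^{d-1},\qquad|k(x)|\le C(R/|x|)^{(d-1)/2}.
\]
Thus $\int_{|x|<r_0}k^2\le Cr_0R^{d-1}$. For a small fixed $r_0$ it follows that
\[
cR^{d-1}\le2\int_{|x|\ge r_0}k^2\le CR^{(d-1)/2}\|k\|_1 .
\]
This is a contradiction as $R\to\infty$.
\end{proof}

\section{Convergence and error estimates: Proof of Theorem \ref{T1}}\label{AppB}

All constants, and all terms $o(1)$ as $N\to\infty$, are uniform in $t$ and $u\in\U$. We often use that a solution of $v'+Av=g$ satisfies
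\begin{equation}\label{tail}
\|\Pp v(t)\|_2\le e^{-\omega^2t}\|\Pp v(0)\|_2+\int_0^te^{-\omega^2(t-s)}\|\Pp g(s)\|_2\dd s,
\end{equation}
and likewise backward in time. Since $F$ and $G$ are bounded, this gives
\begin{equation}\label{tail0}
\|\Pp y(t)\|_2\le e^{-\omega^2t}\|\Pp y_0\|_2+C\omega^{-2},\qquad\|\Pp z(t)\|_2\le C\omega^{-2}.
\end{equation}
In case (II), $\|\Pp y_0\|_2\le C\omega^{-2}$. To treat both cases together, set
\[
n=5,\ \ h(t)=t^{-3/8}\ \text{ in case (I)},\qquad n=9,\ \ h(t)=\omega^{-1/4}\ \text{ in case (II)}.
\]

\medskip
\textbf{Step 1: The neglected modes in $L^4$.} We claim that
\begin{equation}\label{tail4}
\|\Pp y(t)\|_4\le o(1)\,h(t).
\end{equation}
The operators $\omega^{-(n-2)/4}\Pp$ are uniformly bounded on $L^4$. This follows from Lemma \ref{Lproj} if $d\ge4$, and from \eqref{smooth} at $t=0$ if $d\le3$. Each finite sum of eigenfunctions is annihilated by them for large $N$, and such sums are dense in $L^4$ by (F1). So these operators tend to zero uniformly on compact subsets of $L^4$.

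The functions $y(t)$ are bounded in $L^\infty$, and $y(t)-e^{-tA}y_0$ is bounded in $H^1$. The controls take values in a compact set. Hence all $F(t)$ lie in one compact subset of $L^4$. By \eqref{decay},
\[
\|\Pp y(t)\|_4\le Ce^{-c\omega^2t}\|\Pp y_0\|_4+o(\omega^{(n-10)/4}).
\]
In case (I), $\|\Pp y_0\|_4=o(\omega^{3/4})$ and $\omega^{3/4}e^{-c\omega^2t}\le Ct^{-3/8}$. In case (II), $\Pp y_0=\int_0^\infty e^{-tA}\Pp Ay_0\dd t$ is $o(\omega^{-1/4})$ in $L^4$. This proves \eqref{tail4}.

\medskip
\textbf{Step 2: Existence and convergence.} Let $b(t)=(t+\omega^{-2})^{-n/8}$. On $[0,T]$ it dominates the right side of \eqref{smooth}, up to a constant. Define
\[
\mathcal K_+\phi(t)=\int_0^tb(t-s)h(s)\phi(s)\dd s,\qquad\mathcal K_-\phi(t)=\int_t^Tb(s-t)h(s)\phi(s)\dd s .
\]
Uniformly in $N$, the operator $\mathcal K_+$ is bounded on $L^2(0,T)$ and $L^\infty(0,T)$, and $\mathcal K_+h\le Ch$. The operator $\mathcal K_-$ is bounded on $L^2(0,T)$, and in case (II) on $L^\infty(0,T)$.

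In case (II), all of this follows from $\int_0^Tb\le8\omega^{1/4}$. In case (I), use $b(t)\le t^{-5/8}$, substitute $s=rt$, and apply Minkowski's inequality. The claims reduce to the finiteness of
\[
\int_0^\infty|1-r|^{-5/8}r^{-7/8}\dd r .
\]

Now $F-F_N=\nu\xi^2+O(|\xi|)$ pointwise, because $y$ is bounded and $\rho$ is Lipschitz. Moreover
\begin{equation}\label{duh}
\xi(t)=\Pp y(t)+\int_0^te^{-(t-s)A}\Pi(F-F_N)\dd s .
\end{equation}
Fix a small $\eta>0$. Suppose that on some interval $(0,t_*]\subset(0,T]$ the solution $y_N$ exists and
\begin{equation}\label{boot}
\|\xi(t)\|_4\le\eta h(t).
\end{equation}
Since $\|\xi^2\|_{4/3}\le\|\xi\|_4\|\xi\|_2$, we get from \eqref{duh} and \eqref{smooth} that
\[
\|\xi(t)\|_2\le\|\Pp y(t)\|_2+C\int_0^t\|\xi\|_2\dd s+C\eta\,\mathcal K_+(\|\xi\|_2)(t).
\]
Apply Gronwall's lemma, take the $L^q$ norm in time, and absorb the last term for small $\eta$. This gives \eqref{quasi} on $(0,t_*)$. By \eqref{tail0}, $\|\xi\|_2$ is then $o(1)$ in case (I) and $O(\omega^{-2})$ in case (II). Estimating \eqref{duh} in $L^4$ and using \eqref{tail4}, we find
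\[
\|\xi(t)\|_4\le o(1)h(t)+C\int_0^tb(t-s)\big(\|\xi\|_2+\|\xi\|_4^2\big)\dd s\le\big(o(1)+C\eta^2\big)h(t).
\]
For small $\eta$ and $N\ge N_0(\eta)$, this is at most $\eta h(t)/2$. The function $\|\xi\|_4/h$ is continuous, and it is $o(1)$ at $t=0$. By continuation, $y_N$ exists on $[0,T]$, and \eqref{boot} and \eqref{quasi} hold there.

The tracking terms of $J$ and $J_N$ are weakly continuous on $\U$, by compactness of the states. So minimizers exist. Since $J_N\to J$ uniformly on $\U$, the sequence $(u_N^*)$ is minimizing for $J$. Along any weakly convergent subsequence, the limit is therefore optimal and the norms $\|u_N^*\|$ converge to its norm. Hence that subsequence converges strongly. This proves the first part of the theorem.

\medskip
\textbf{Step 3: From costates to controls.} Let $\rho'$ be Lipschitz. Since $y$ and $z$ are bounded,
\begin{equation}\label{Gdiff}
G-G_N=\xi+(f'(y)-f'(y_N))z+f'(y_N)\zeta=2\nu\xi\zeta+O(|\xi|+|\zeta|).
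\end{equation}
We also have
\begin{equation}\label{duh2}
\zeta(t)=\Pp z(t)+\int_t^Te^{-(s-t)A}\Pi(G-G_N)\dd s .
\end{equation}
The argument of Step 2, with \eqref{boot} and with $\mathcal K_-$ in place of $\mathcal K_+$, gives
\begin{equation}\label{zeta}
\|\zeta\|_{L^q(0,T;L^2)}\le C\big(\|\Pp z\|_{L^q(0,T;L^2)}+\|\xi\|\big).
\end{equation}
Here $q=2$, and in case (II) also $q=\infty$. By \eqref{tail0} and \eqref{quasi}, for the same $q$,
\begin{equation}\label{grad}
\|\la\zeta,\varphi_j\ra\|_{L^q(0,T)}\le C\varepsilon_N\qquad(1\le j\le K,\ u\in\U).
\end{equation}

The derivative of $J-J_N$ in the direction $v$ is $\int_0^T\la\zeta,v\ra$. So $J-J_N$ is $C\varepsilon_N$-Lipschitz on $\U$. Since $J_N(u_N^*)\le J_N(u^*)$,
\[
J(u_N^*)-J(u^*)\le(J-J_N)(u_N^*)-(J-J_N)(u^*)\le C\varepsilon_N\|u_N^*-u^*\| .
\]
This is \eqref{uncond}, and \eqref{rate} follows under \eqref{G}. The map $u\mapsto z$ is Lipschitz from $\U$ to $C([0,T];L^2)$, by Gronwall's lemma. So \eqref{proj}, and \eqref{grad} with $q=\infty$, give
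\[
|\Gamma_{N,j}^*-\Gamma_j^*|\le C\|u_N^*-u^*\|+C\varepsilon_N,
\]
which yields \eqref{sup}.

From now on we assume (II) and (R). It remains to prove the state estimate, and \eqref{grad} with $q=\infty$ and $\varepsilon_N=\omega^{-5}$.

\medskip
\textbf{Step 4: Regularity.} Since $D(A^{1/2})=H^1$, real interpolation and dyadic summation give, with $\Pi_0=0$,
\begin{equation}\label{norms}
\|v\|_Y\asymp\sup_{M\ge0}\omega_M^{1/2}\|\Pi_M^\perp v\|_2,\qquad\|Av\|_Y\asymp\sup_{M\ge0}\omega_M^{5/2}\|\Pi_M^\perp v\|_2 .
\end{equation}
Interpolation also gives $\|av\|_Y\le C\|a\|_{W^{1,\infty}}\|v\|_Y$. As $\mu\in Y$, the space $X$ therefore consists of the $v\in H^2\cap W^{1,\infty}$ with $\partial_{\boldsymbol n}v=0$ and $\Delta v\in Y$.

Let $v=(v_1,\dots,v_k)$ have components in $X$, and let $\Phi$ be $C^3$ near its range. Then
\[
\Delta\Phi(v)=\sum_i\partial_i\Phi(v)\Delta v_i+\sum_{i,j}\partial_{ij}\Phi(v)\nabla v_i\cdot\nabla v_j .
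\]
The first sum is in $Y$ and the second is in $H^1$. So $\Phi(v)\in X$, with corresponding bounds. In particular $X$ is an algebra.

By (F1), $y$ is bounded in $W^{1,\infty}$. Hence $F$ is bounded in $Y$, and \eqref{tail} and \eqref{norms} show that $y$ is bounded in $X$. So are $f(y)$, $f'(y)$ and $f''(y)$. The same reasoning, preceded by the maximum principle, proves the following statement and its backward version:
\begin{itemize}
\item[\textbf{(L)}] If $v'+Av=f'(y)v+g$, $v(t_0)=0$, and $g$ is bounded in $Y\cap L^\infty$, then $v$ is bounded in $X$.
\end{itemize}
Thus $z$, and then $G$, are bounded in $X$. By \eqref{tail}, $\|\Pi_M^\perp z\|_2\le C\omega_M^{-9/2}$ for all $M$. Apply \eqref{smooth} at $t=0$ to each dyadic block of $\Pp z$. Since $d\le9$, we get $\|\Pp z\|_4\le C\omega^{-9/4}$. Also, by \eqref{quasi} and \eqref{zeta},
\begin{equation}\label{half}
\|\xi(t)\|_2+\|\zeta(t)\|_2\le C\omega^{-5/2}.
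\end{equation}
This contains the state estimate.

Next we bound the residuals. Let $E=\sup_t\|G-G_N\|_2$, which is finite. By \eqref{duh2} and \eqref{smooth}, $\|\zeta\|_4\le C\omega^{-9/4}+C\omega^{1/4}E$. By \eqref{Gdiff}, \eqref{boot} and \eqref{half},
\[
E\le C\omega^{-5/2}+C\eta\omega^{-1/4}\sup_t\|\zeta\|_4\le C\omega^{-5/2}+C\eta E .
\]
So $E\le C\omega^{-5/2}$ for small $\eta$. Also $\|F-F_N\|_2\le C(\|\xi\|_2+\|\xi\|_4^2)\le C\omega^{-1/2}$. Since $F$ is bounded in $Y$ and $G$ in $X$, we conclude that
\begin{equation}\label{res}
\|\Pp F_N(t)\|_2\le C\omega^{-1/2},\qquad\|\Pp G_N(t)\|_2\le C\omega^{-5/2}.
\end{equation}

\medskip
\textbf{Step 5: The response to a single release.} Fix $j$ and $t_0\in[0,T)$, and let
\[
w'+Aw=f'(y)w\ \text{ on }(t_0,T),\qquad w(t_0)=\varphi_j .
\]
Write $s=t-t_0$ and $W=e^{-sA}\varphi_j$. Then $W$ is bounded in $Y\cap L^\infty$, and $w-W$ is bounded in $X$ by (L). We claim that if $a(t)$ is bounded in $X$, then
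\begin{equation}\label{aw}
\int_{t_0}^T\|\Pp(aw)\|_2\dd t\le C\omega^{-5/2}.
\end{equation}

It suffices to treat $aW$. It is bounded in $Y$, so the times $s\le\omega^{-2}$ contribute $O(\omega^{-5/2})$. For the other times, (F1) and $\varphi_j\in Y$ give
\[
\|W\|_{W^{1,\infty}}\le Cs^{-1/2},\qquad\|W\|_{H^2}\le Cs^{-3/4},\qquad\|AW\|_{H^1}\le Cs^{-5/4}.
\]
We have $A(aW)=aAW-2D\nabla a\cdot\nabla W-DW\Delta a$. The first term is $O(s^{-5/4})$ in $H^1$, and the other two are $O(s^{-3/4})$ in $Y$. Hence
\[
\|\Pp(aW)\|_2\le C\omega^{-2}\big(\omega^{-1}s^{-5/4}+\omega^{-1/2}s^{-3/4}\big).
\]
Integrating over $s>\omega^{-2}$ proves \eqref{aw}.

\medskip
\textbf{Step 6: Two duality arguments.} The function $f'$ is globally Lipschitz, and $f$ is $C^5$ near the range of $y$. So, whatever the values of $y_N$,
\[
f(y)-f(y_N)=f'(y)\xi+O(\xi^2),\qquad f'(y)-f'(y_N)=f''(y)\xi+O(\xi^2).
\]
Let $a=1+f''(y)z$, which is bounded in $X$. From \eqref{gal} and \eqref{adj},
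\begin{align}
\xi'+A\xi-f'(y)\xi&=\Pp F_N+O(\xi^2),\label{e1}\\
-\zeta'+A\zeta-f'(y)\zeta&=\Pp G_N+\xi+(f'(y)-f'(y_N))(z-\zeta)\notag\\
&=\Pp G_N+a\xi+O(\xi^2+|\xi\zeta|).\label{e2}
\end{align}

Test \eqref{e2} with $w$, which is bounded in $L^\infty$. The quadratic terms contribute $O(\omega^{-5})$ by \eqref{half}. So does $\int\la\Pp G_N,\Pp w\ra$, by \eqref{res} and \eqref{aw} with the multiplier $1$. Thus
\begin{equation}\label{d1}
\la\zeta(t_0),\varphi_j\ra=\int_{t_0}^T\la\xi,aw\ra\dd t+O(\omega^{-5}).
\end{equation}

Extend $w$ by zero to $[0,t_0)$, and let $-\psi'+A\psi=f'(y)\psi+aw$ with $\psi(T)=0$. By (L), $\psi$ and $f'(y)\psi$ are bounded in $X$. By \eqref{tail} and \eqref{aw},
\[
\int_0^T\|\Pp\psi\|_2\dd t\le\omega^{-2}\int_0^T\|\Pp(f'(y)\psi+aw)\|_2\dd t\le C\omega^{-9/2}.
\]
Testing \eqref{e1} with $\psi$ gives
\[
\int_{t_0}^T\la\xi,aw\ra\dd t=\la\Pp y_0,\Pp\psi(0)\ra+\int_0^T\la\Pp F_N,\Pp\psi\ra\dd t+O(\|\xi\|^2).
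\]
The three terms are $O(\omega^{-5})$, by \eqref{norms}, \eqref{res} and \eqref{half} respectively. With \eqref{d1}, this gives $|\la\zeta(t_0),\varphi_j\ra|\le C\omega^{-5}$ uniformly in $t_0$. Step 3 now completes the proof. \qed

\section{Blow-up of the Galerkin systems: Proof of Theorem \ref{T2}}\label{AppC}

Fix $x_0\in\Omega$ and set
\[
\theta=\frac1{12d},\qquad H=\omega^{(d-1)/2},\qquad s=\omega^{-2+\theta}.
\]
Let $\mathcal R$ be the intersection of $\mathcal C_+$ with the residual set of Lemma \ref{Lres}. Put $g=y_0$ in case (a) and $g=\nu$ in case (b). Take any large $N$ with $|\Pi g(x_0)|\ge H\omega^{-\theta}$. Suppose that, for some $u\in\U$, the solution $y_N$ exists on $[0,2s]$. We derive a contradiction, with constants independent of $u$ and $N$. Since $s\to0$, this proves the theorem.

\medskip
\textbf{Step 1: A bound implied by existence.} Let $k_t$ be the kernel of the Neumann semigroup $e^{tD\Delta}$. By (F1), $\|\Pp k_t(x_0,\cdot)\|_\infty\le Cs^{-d/2}e^{-\omega^2s/2}\le1$ for $s\le t\le3s$. So for $0\le t\le2s$ the function
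\[
\Psi(t)=\frac{1+\Pi k_{3s-t}(x_0,\cdot)}{1+|\Omega|}\ \ge\ \frac{k_{3s-t}(x_0,\cdot)}{1+|\Omega|}
\]
is a probability density. It belongs to $\cH_N$, which contains the constants, and it solves $\Psi'=-D\Delta\Psi$.

Let $a=-\la y_N,\Psi\ra$ and $Q=\la y_N^2,\Psi\ra$, so that $Q\ge a^2$. Then $a(0)=-\la y_0,\Psi(0)\ra\ge-C$, and
\[
a'=\la\nu y_N^2-\mu y_N+\delta\rho(y_N)-u,\Psi\ra\ge cQ-C\ge ca^2-C .
\]
Since $a$ stays finite on $[s,2s]$, this Riccati inequality forces $a(s)\le C/s$. Integrating over $[0,s]$ then gives
\begin{equation}\label{apriori}
\int_0^sQ\dd t\le C/s\le C\omega^2 .
\end{equation}

\medskip
\textbf{Step 2: Focusing at $x_0$.} On $\cH_N$ we use the norm $\tn v=\omega^{d/4}\|v\|_4+H\|v\|_2$. By Lemma \ref{Lproj}, \eqref{smooth} and \eqref{bern},
\[
\tn{\Pi\phi}\le CH\|\phi\|_\infty,\qquad\tn{\Pi\phi}\le C\omega^{d/2}\|\phi\|_2,\qquad\tn{\Delta v}\le C\omega^2\tn v .
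\]
In particular, if $|\phi|\le C(|v|+v^2)$, then $\tn{\Pi\phi}\le C(\omega^{1/2}\tn v+\tn v^2)$.

Set $M=H$ in case (a) and $M=H^{1/2}\omega^{-\theta}$ in case (b), and let $t_1=\omega^{-2\theta}/M$. The conditions on $d$ give $M\ge\omega^{9/4-\theta}$, so $t_1\le s$. We claim that
\begin{equation}\label{focus}
\tn{y_N(t)}\le CM,\qquad|y_N(t,x_0)|\ge cM\omega^{-\theta}\qquad(t_1/2\le t\le t_1).
\end{equation}

In case (a), $\tn{y_N(0)}\le CH$ and $\tn{y_N'}\le C(H+\omega^2\tn{y_N}+\tn{y_N}^2)$. Since $H\ge\omega^2$ and $Ht_1\to0$, a continuation argument gives
\[
\tn{y_N(t)-\Pi y_0}\le CH^2t_1=CH\omega^{-2\theta}\quad\text{on }[0,t_1].
\]
With \eqref{bern} and the choice of $N$, this proves \eqref{focus}.

In case (b), the function $v=y_N-1$ satisfies $v(0)=0$ and
\[
v'=-\Pi\nu+\gamma(t)+B,\qquad B=D\Delta v+\mu v-\Pi\big[2\nu v+\nu v^2+\delta(\rho(1+v)-\rho(1))\big].
\]
Here $\gamma=\mu-\delta\rho(1)+u$ is bounded and constant in space, and $\tn B\le C(\omega^2\tn v+\tn v^2)$. We have $\omega^2t_1+Ht_1^2\le2\omega^{-2\theta}$. So a continuation argument gives $\tn v\le CHt$ and $\tn B\le CH\omega^{-2\theta}$ on $[0,t_1]$. Hence
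\[
|v(t,x_0)|\ge t\big(H\omega^{-\theta}-C-CH\omega^{-2\theta}\big).
\]
Since $Ht_1=M$, we obtain \eqref{focus} again.

\medskip
\textbf{Step 3: Conclusion.} Let $t_1/2\le t\le t_1$. By \eqref{bern} and \eqref{focus}, $\|\nabla y_N\|_\infty\le C\omega M$. So $|y_N|\ge cM\omega^{-\theta}$ on a ball of radius $c\omega^{-1-\theta}\le\sqrt s$ centered at $x_0$. On this ball, the interior lower bound for the heat kernel gives $\Psi\ge cs^{-d/2}$. Therefore
\[
\int_0^sQ\dd t\ge c\,t_1M^2\omega^{-2\theta}\,\omega^{-d(1+\theta)}s^{-d/2}=cM\omega^{-(4+3d/2)\theta}\ge c\,\omega^{9/4-(5+3d/2)\theta}.
\]
For $d\ge6$ we have $(5+3d/2)\theta\le7/36<1/4$. This contradicts \eqref{apriori} for large $N$. \qed

\begin{thebibliography}{CMR19}

\bibitem[BS00]{BS00} J.~F. Bonnans and A.~Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem[CKL17]{CKL17} M.~D. Chekroun, A.~Kr\"oner and H.~Liu, \emph{Galerkin approximations of nonlinear optimal control problems in Hilbert spaces}, Electron. J. Differential Equations (2017); arXiv:1704.00427.

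\bibitem[CL20]{CL20} M.~D. Chekroun and H.~Liu, \emph{Optimal management of harvested population at the edge of extinction}, arXiv:2007.11785, 2020.

\bibitem[CMR19]{CMR19} E.~Casas, M.~Mateos and A.~R\"osch, \emph{Error estimates for semilinear parabolic control problems in the absence of Tikhonov term}, SIAM J. Control Optim. \textbf{57} (2019).

\bibitem[DOS02]{DOS02} X.~T. Duong, E.~M. Ouhabaz and A.~Sikora, \emph{Plancherel-type estimates and sharp spectral multipliers}, J. Funct. Anal. \textbf{196} (2002).

\bibitem[Fef73]{Fef73} C.~Fefferman, \emph{A note on spherical summation multipliers}, Israel J. Math. \textbf{15} (1973).

\bibitem[Fuj66]{Fuj66} H.~Fujita, \emph{On the blowing up of solutions of the Cauchy problem for $u_t=\Delta u+u^{1+\alpha}$}, J. Fac. Sci. Univ. Tokyo Sect. I \textbf{13} (1966).

\bibitem[GNT98]{GNT98} B.~Garc\'ia-Archilla, J.~Novo and E.~S. Titi, \emph{Postprocessing the Galerkin method: a novel approach to approximate inertial manifolds}, SIAM J. Numer. Anal. \textbf{35} (1998).

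\bibitem[Kap63]{Kap63} S.~Kaplan, \emph{On the growth of solutions of quasi-linear parabolic equations}, Comm. Pure Appl. Math. \textbf{16} (1963).

\bibitem[Kat84]{Kat84} T.~Kato, \emph{Strong $L^p$-solutions of the Navier-Stokes equation in $\mathbb R^m$, with applications to weak solutions}, Math. Z. \textbf{187} (1984).

\bibitem[NV12]{NV12} I.~Neitzel and B.~Vexler, \emph{A priori error estimates for space-time finite element discretization of semilinear parabolic optimal control problems}, Numer. Math. \textbf{120} (2012).

\bibitem[Ouh05]{Ouh05} E.~M. Ouhabaz, \emph{Analysis of Heat Equations on Domains}, Princeton University Press, 2005.

\bibitem[RC07]{RC07} L.~Roques and M.~D. Chekroun, \emph{On population resilience to external perturbations}, SIAM J. Appl. Math. \textbf{68} (2007).

\bibitem[Ski78]{Ski78} A.~K. Skiba, \emph{Optimal growth with a convex-concave production function}, Econometrica \textbf{46} (1978).

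\bibitem[Sog87]{Sog87} C.~D. Sogge, \emph{On the convergence of Riesz means on compact manifolds}, Ann. of Math. \textbf{126} (1987).

\bibitem[SS07]{SS07} H.~F. Smith and C.~D. Sogge, \emph{On the $L^p$ norm of spectral clusters for compact manifolds with boundary}, Acta Math. \textbf{198} (2007); arXiv:math/0605682.

\end{thebibliography}

\end{document}
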